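# Limits on the Coherence Gain from Block-Sparsity via Flat Orthonormal Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**—Recovery guarantees for block orthogonal matching pursuit depend on the block-coherence $\mu_B$ of the orthogonalized dictionary, while conventional guarantees depend on the coherence $\mu$. Fang and Li left the exact relation between the two undetermined. We prove that any $L$ blocks of length $d$ can be given orthonormal bases for which $\mu\le(\sqrt{2\ln L}+C)\sqrt d\,\mu_B$, where $C$ is an absolute constant. Conversely, for large $R$, $R<L\le R^2$ and $d\ge R$, we construct dictionaries with $Rd$ rows for which every choice of bases has $\mu>(\sqrt{2\ln R}-3)\sqrt d\,\mu_B$. In this range the two bounds differ by $O(\sqrt d\,\mu_B)$ when $L/R$ is bounded. The upper bound follows from a discrepancy theorem for orthonormal bases: vectors of norm at most one in $\mathbb R^d$, with upper frame bound $\Lambda\ge1$, have all their coordinates bounded by $(\sqrt{2\ln\Lambda}+C)/\sqrt d$ in a suitable orthonormal basis.

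## I. Introduction

Orthogonal matching pursuit (OMP) recovers sparse signals when the coherence $\mu$ of the dictionary is small [1]. For signals whose nonzero entries lie in blocks of length $d$, Eldar, Kuppinger and Bölcskei [2] analyzed a block version (BOMP) through the block-coherence $\mu_B$. Fang and Li [3] extended the analysis to noisy measurements and compared the two algorithms. For general dictionaries, their comparison requires relating $\mu$ before the blocks are orthogonalized to $\mu_B$ afterwards. They described an exact relation as difficult to obtain, and relied on a result of [2]: $\mu\ge\mu_B$ if $d>RL/(L-R)$, where the dictionary has $Rd$ rows and $L$ blocks. Later work, such as [4], [5], studied how small $\mu_B$ can be.

In this paper we ask how large the advantage of BOMP in this comparison can be. The ratio $\mu/\mu_B$ can equal $d$, but this may only reflect a poor choice of basis inside each block. Changing these bases does not change the block-sparse model, so we allow the conventional approach its best bases. Random rotations and a union bound give $\mu/\mu_B=O(\sqrt{d\ln(Ld)})$. We remove $d$ from the logarithm, and show by example that the resulting leading term $\sqrt{2d\ln L}$ is optimal for long blocks and bounded redundancy $L/R$.

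## II. Problem Formulation

Let $\tilde A=[\tilde A_1\ \dots\ \tilde A_L]$, with $L\ge2$, where each $\tilde A_l\in\mathbb R^{m\times d}$ has orthonormal columns. With $\rho(\cdot)$ denoting the spectral norm, its block-coherence is
$$\mu_B=\frac1d\max_{i\ne j}\rho(\tilde A_i^T\tilde A_j).$$

A *representation* of $\tilde A$ is a dictionary $A$ with blocks $A_l=\tilde A_lV_l$, where each $V_l$ is invertible and has unit-norm columns. It is *orthonormal* if every $V_l$ is orthogonal. Every dictionary with unit-norm columns and full-rank blocks represents its own orthogonalization. Passing between representations preserves block-sparsity patterns.

The coherence $\mu(A)$ is the largest absolute inner product of two distinct columns of $A$. Our objective is to compare $\mu_B$ with
$$\mu_\star=\inf\{\mu(A): A\text{ is a representation of }\tilde A\}.$$

Without noise, recovery of signals with $K$ nonzero blocks is guaranteed under the following conditions [1], [2]:
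$$Kd<\tfrac12\big(\mu(A)^{-1}+1\big)\quad\text{(OMP on }A),\qquad Kd<\tfrac12\big(\mu_B^{-1}+d\big)\quad\text{(BOMP on }\tilde A).\tag{1}$$
For $\mu_B>0$, we define the *gain* from block-sparsity as the ratio of these thresholds when the representation is optimized:
$$\Gamma=\frac{\mu_B^{-1}+d}{\mu_\star^{-1}+1}.$$

Throughout, $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

## III. Coherence Analysis

One direction is elementary. Let $A$ be a representation with coherence $\mu$, and suppose that $a=1-(d-1)\mu>0$. Gershgorin's theorem gives $V_l^TV_l\succeq aI$. Hence, for $i\ne j$,
$$\rho(\tilde A_i^T\tilde A_j)=\rho(V_i^{-T}A_i^TA_jV_j^{-1})\le d\mu/a.\tag{2}$$
This rearranges to $\mu\ge\mu_B/(1+(d-1)\mu_B)$, which also holds trivially when $a\le0$.

For the other direction, assume $\beta=d\mu_B>0$ and choose orthonormal bases one block at a time. Once $A_1,\dots,A_{j-1}$ are fixed, consider the vectors $v=\tilde A_j^Tu/\beta$, where $u$ ranges over their columns. These vectors satisfy
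$$\|v\|_2\le1,\qquad \sum vv^T=\beta^{-2}\sum_{i<j}\tilde A_j^T\tilde A_i\tilde A_i^T\tilde A_j\preceq LI.\tag{3}$$
We need an orthonormal basis of $\mathbb R^d$ in which all of them have small coordinates.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $v_1,\dots,v_N\in\mathbb R^d$ satisfy $\|v_i\|_2\le1$ and $\sum_iv_iv_i^T\preceq\Lambda I$, where $\Lambda\ge1$. Then $\mathbb R^d$ has an orthonormal basis $q_1,\dots,q_d$ such that*
$$\max_{i,k}|v_i^Tq_k|\le\frac{\sqrt{2\ln\Lambda}+C_0}{\sqrt d}.$$

*Proof:* See Appendix A. ∎

We apply Theorem 1 to (3) and take $V_j=[q_1\ \dots\ q_d]$. Together with (2), this proves the following result, the case $\mu_B=0$ being trivial.

**Theorem 2.** *For every $\tilde A$,*
$$\frac{\mu_B}{1+(d-1)\mu_B}\le\mu_\star\le\big(\sqrt{2\ln L}+C_0\big)\sqrt d\,\mu_B.\tag{4}$$
*The upper bound is met by an orthonormal representation.*

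The lower bound in (4) can hold with equality. For $0<\mu\le1/(2d-1)$, take $2d$ unit vectors with all pairwise inner products equal to $-\mu$, and divide them into two blocks. The cosine of the angle between the two column sums is $-d\mu/(1-(d-1)\mu)$, so (2) is an equality. Appending any blocks of coherence at most $\mu$ in an orthogonal space preserves equality.

The next theorem shows how little the upper bound can be improved.

**Theorem 3.** *Let $R$ be a sufficiently large integer, $R<L\le R^2$ and $d\ge R$. Put $t=\sqrt{2\ln R}-3$ and $\beta=5\sqrt{(\ln R)/R}$. There is an $\tilde A$ with $m=Rd$ rows, $L$ blocks and $d\mu_B=\beta$ that has the following properties.*

*(i) Every representation satisfies $\mu(A)>t\sqrt d\,\mu_B$.*

*(ii) If $d\ge R^2$, then for every orthonormal representation there is a signal with $\lfloor(t\sqrt d\,\mu_B)^{-1}\rfloor+1$ nonzero entries that BOMP recovers from noiseless measurements, while OMP selects a wrong column at its first step.*

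*Proof:* See Appendix B. ∎

The condition $d>RL/(L-R)$ used in [3] implies $d\ge R$, so the example applies in that regime.

## IV. Discussions

In terms of the thresholds (1), Theorem 2 gives
$$1\le\Gamma\le(1+d\mu_B)\sqrt d\,\big(\sqrt{2\ln L}+C_0\big),$$
where $d\mu_B\le1$. A gain of order $d$, as for the Kronecker dictionaries $P\otimes I_d$, is therefore an effect of the bases whenever $\ln L=o(d)$.

Since $\mu_\star\le d\mu_B$, we also have $\Gamma\ge\mu_\star/\mu_B$. For the dictionaries of Theorem 3 with bounded $L/R$, it follows that
$$\Gamma=\sqrt d\,\big(\sqrt{2\ln L}+O(1)\big).$$
For these dictionaries, with $d\ge R^2$ and orthonormal representations, part (ii) shows that OMP does fail at about twice its best guaranteed sparsity level.

The inequality $\Gamma\ge1$ has a noisy counterpart that needs no assumption on the dimensions. As in [3], let $\tilde w$ be the component of the noise orthogonal to the active blocks. Let $x_{\min}>0$ be the smallest magnitude among the $Kd$ least-squares coefficients on those blocks, and put $\theta=\|A^T\tilde w\|_\infty/x_{\min}$. The OMP condition quoted in [3] is
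$$2Kd\mu<1,\qquad \frac{(1-2Kd\mu)^2}{1-Kd\mu}>\theta.\tag{5}$$
The BOMP condition of [3, Theorem 1], applied to $\tilde A$ with $\beta=d\mu_B$, is
$$(2K-1)\beta<1,\qquad \frac{[1-(2K-1)\beta]^2}{1-(K-1)\beta}>\frac{\omega}{x_{\rm b,min}}.\tag{6}$$
Here $\omega=\max_l\|\tilde A_l^T\tilde w\|_2$, and $x_{\rm b,min}$ is the smallest norm of an active block of least-squares coefficients for $\tilde A$.

From $V_l^TV_l\succeq aI$ we get $\omega/x_{\rm b,min}\le\theta/a$. Under (5), inequality (2) gives $(2K-1)\beta<1$ and bounds the fraction on the left of (6) below by
$$\frac{[1-(2Kd-1)\mu]^2}{a[1-(Kd-1)\mu]}>\frac\theta a.$$
Thus (5) always implies (6).

We next relate Theorem 1 to earlier work. The results of Spencer [6] and Gluskin [7] give *one* unit vector whose inner products with $N\ge2d$ given unit vectors are $O(\sqrt{\ln(N/d)/d})$. Jones and McPartlon [8] obtained the leading constant $\sqrt2$. For spherical polynomials, Marzo and Ortega-Cerdà [9] constructed uniformly bounded orthonormal systems that span any fixed fraction, less than one, of the dimension.

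A *complete* basis behaves differently, and no bound in terms of $N/d$ alone is possible. To see this, take at most $d$ vectors forming a $1/2$-net of the unit sphere of a subspace of dimension $k=\lfloor\log_5d\rfloor$. Every orthonormal basis has a member whose projection onto this subspace has norm at least $\sqrt{k/d}$. The same logarithmic obstruction appears in [10], [11].

The frame bound in Theorem 1 excludes this example. It is also the hypothesis in Olevskii's problem on Gram matrices of bounded functions, discussed in [12]. Applying Theorem 1 to the rows of a matrix with orthonormal columns shows that *every $d$-dimensional subspace of $\mathbb R^N$ has an orthonormal basis whose entries are at most $C_0/\sqrt d$ in magnitude.* We are not aware of an earlier proof of Theorem 1.

## V. Conclusion

When the conventional approach may choose its bases, block-sparsity improves the noiseless coherence guarantee by a factor between one and $O(\sqrt{d\ln L})$. For $d\ge R$ and bounded $L/R$, the largest value of $\mu_\star/\mu_B$ is $\sqrt d\,(\sqrt{2\ln L}+O(1))$ as $R\to\infty$. We have not determined the optimal leading constant when $L$ is much larger than $R$.

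## Appendix A: Proof of Theorem 1

For a $d\times d$ matrix $Y$ with columns $y_k$, define
$$\|Y\|_v=\sqrt d\,\max_{i,k}|v_i^Ty_k|,\qquad \Delta(Y)=\min_{Q\in O(d)}\rho(Y-Q).$$
We first find a nearly orthogonal $Y$ with small $\|Y\|_v$. We then halve $\Delta(Y)$ repeatedly, at a summable cost in $\|Y\|_v$.

Let $g$ be a standard Gaussian vector. Let $G,G'$ be independent $d\times d$ matrices with independent $N(0,1/d)$ entries. We use the following known facts.

- **(F1)** A Lipschitz function $f$ satisfies $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|_2^2$. If it is 1-Lipschitz, then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/2}$.
- **(F2)** A probability measure with a log-concave density relative to the standard Gaussian measure is the law of $T(g)$, where $T$ is a 1-Lipschitz gradient of a convex function (Caffarelli [13]).
- **(F3)** For $k\le d$, the singular values of a $d\times k$ matrix with independent $N(0,1/d)$ entries lie within $\sqrt{k/d}+x$ of one, except with probability $2e^{-dx^2/2}$ [14]. In particular, $\mathbb E\rho(G)^4\le C$.
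- **(F4)** For a smooth Lipschitz map $f$ and a seminorm $\mathcal N$, we have $\mathbb E\mathcal N(f(G)-\mathbb Ef(G))\le\frac\pi2\mathbb E\mathcal N(Df(G)[G'])$ (Maurey and Pisier [15]).
- **(F5)** A uniformly distributed unit vector $u\in\mathbb R^d$ satisfies $\mathbb P(|u_1|>x)\le2e^{-dx^2/2}$.

A linear contraction of a Euclidean space is a convex combination of orthogonal maps. Hence, if a linear map $\mathcal T$ satisfies $\|\mathcal TZ\|_F\le\sigma\|Z\|_F$, then
$$\mathbb Eh(\mathcal TG)\le\mathbb Eh(\sigma G)\quad\text{for every convex }h.\tag{7}$$

**Lemma 1.** *Let $t\ge1$ and $\kappa=27\Lambda e^{-t^2/2}$. There is a 1-Lipschitz map $r:\mathbb R^d\to\mathbb R^d$ such that*
$$\max_i|v_i^T(g-r(g))|\le t+1\ \text{ a.s.},\qquad\mathbb Er(g)=0,\qquad\mathbb E\,r(g)r(g)^T\preceq\kappa I.$$

*Proof:* Write $s=(|x|-t)_+$, and define $\chi(x)=(1-s^3)^3$ for $s\le1$ and $\chi(x)=0$ otherwise. This function is even, log-concave and twice continuously differentiable.

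On $|x|<t+1$, put $\phi=-\ln\chi$. Its power series in $s$ has nonnegative coefficients, so $\phi''$ is nondecreasing in $|x|$. Moreover,
$$\phi''\chi=9s(1-s^3)(2+s^3)\le18\cdot\mathbf 1_{\{|x|>t\}}.$$

Let $z$ have the even density
$$p(z)\propto e^{-\|z\|_2^2/2}\prod_i\chi(v_i^Tz),$$
where we discard any zero vectors $v_i$. Marginals of log-concave functions are log-concave, and $\|v_i\|_2\le1$. The density of $v_i^Tz$ is therefore proportional to $e^{-x^2/2}\chi(x)h_i(x)$, where $h_i$ is even and nonincreasing in $|x|$. Chebyshev's inequality for oppositely monotone functions gives
$$\mathbb E\phi''(v_i^Tz)\le\frac{\int\phi''\chi\,e^{-x^2/2}dx}{\int\chi\,e^{-x^2/2}dx}\le\frac{18\,\mathbb P(|g_1|>t)}{\mathbb P(|g_1|\le1)}\le27e^{-t^2/2}.$$

Write $p=e^{-U}$ where $p>0$, and fix a unit vector $u$. The frame bound yields
$$\mathbb E\,\partial_u^2U=1+\sum_i(v_i^Tu)^2\,\mathbb E\phi''(v_i^Tz)\le1+\kappa.$$
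The function $p$ is $C^2$ on $\mathbb R^d$, and it and its derivatives decay rapidly. Integration by parts gives
$$\mathbb E[(u^Tz)\,\partial_uU]=1,\qquad \mathbb E(\partial_uU)^2=\mathbb E\,\partial_u^2U.$$
By Cauchy–Schwarz, as in the Cramér–Rao bound, $\operatorname{Var}(u^Tz)\ge1/(1+\kappa)$.

Take the map $T$ of (F2) for the density $p$, and set $r(g)=g-T(g)$. The first two assertions are immediate. The Jacobian $J$ of $T$ is symmetric, with $0\preceq J\preceq I$ almost everywhere, so $r$ is 1-Lipschitz. By (F1),
$$\frac1{1+\kappa}\le\mathbb E\|Ju\|_2^2\le\mathbb E\,u^TJu.$$
A second application of (F1) gives
$$\operatorname{Var}(u^Tr(g))\le\mathbb E\|(I-J)u\|_2^2\le1-\mathbb E\,u^TJu\le\kappa.\qquad∎$$

**Lemma 2.** *There is an absolute constant $C_1$ such that, for $0<\delta\le1/2$, we can write $G=F+E$ with*
$$\|F\|_v\le\tau(\delta):=1+\sqrt{2\ln\Lambda+C_1\ln(1/\delta)}\ \text{ a.s.},\qquad\mathbb E\rho(E)\le\delta.$$
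*The decomposition applies the same map to each column.*

*Proof:* Use Lemma 1 with $t=\tau(\delta)-1$, so that $\kappa=27\delta^{C_1/2}$. For large $C_1$, we have $t\ge1$ and $\kappa\le1$. Let $g_k$ be the columns of $\sqrt d\,G$, and set
$$r_k=r(g_k),\qquad E=d^{-1/2}[r_1\ \dots\ r_d].$$
The bound on $F=G-E$ follows from Lemma 1.

Let $\ell=\lfloor\sqrt\kappa\,d\rfloor$. Split a unit vector as $w=w'+w''$, where $w'$ retains the $\ell$ entries of largest magnitude. Then $\|w''\|_\infty\le(\ell+1)^{-1/2}\le\kappa^{-1/4}d^{-1/2}$.

Symmetrization and the contraction inequality [16, Theorem 4.12], with independent random signs $\varepsilon_k$, give
$$\mathbb E\sup_{\|u\|_2=1}\sum_k|u^Tr_k|\le d\sqrt\kappa+4\,\mathbb E\Big\|\sum_k\varepsilon_kr_k\Big\|_2\le5d\sqrt\kappa.$$
Consequently, $\mathbb E\sup_w\|Ew''\|_2\le5\kappa^{1/4}$.

If $\ell=0$, then $w'=0$. Otherwise, take a $1/2$-net of the unit sphere on each support of size $\ell$. These nets contain at most $(5ed/\ell)^\ell$ vectors in total. For each such vector $y$, the quantity $\|\sum_ky_kr_k\|_2$ is a 1-Lipschitz function of $(g_1,\dots,g_d)$, with mean at most $\sqrt{\kappa d}$. By (F1),
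$$\mathbb E\sup_w\|Ew'\|_2\le2\sqrt\kappa+2\sqrt{2(\ell/d)\ln(5ed/\ell)}\le C\kappa^{1/5}.$$
Thus $\mathbb E\rho(E)\le C\kappa^{1/5}$, which is at most $\delta$ when $C_1$ is large enough. ∎

**Lemma 3.** *For $0<\epsilon\le1/2$, there is a matrix $Y$ with $\Delta(Y)\le\epsilon$ and*
$$\|Y\|_v\le1+\sqrt{2\ln\Lambda+C\ln(1/\epsilon)}.$$

*Proof:* Let $Q$ be Haar distributed on $O(d)$. For $x^2\ge2$ and $0<b\le1$, we have $e^{-x^2/(2b)}\le be^{-x^2/2}$. Since $\sum_i\|v_i\|_2^2\le\Lambda d$, (F5) gives $\mathbb P(\|Q\|_v>x)\le2\Lambda d^2e^{-x^2/2}$. Some orthogonal matrix therefore satisfies
$$\|Q\|_v\le\sqrt{2\ln(4\Lambda d^2)}.\tag{8}$$
Put $q=\lceil25/\epsilon^2\rceil$. If $d<q^2$, then (8) proves the lemma.

Otherwise, divide the columns into $q$ consecutive groups of sizes $1\le k_j\le2d/q$. Let $G_j$ be $d\times k_j$ matrices with independent $N(0,1/d)$ entries, independent of $Q$. Define
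$$S_j=(G_j^TG_j)^{1/2},\qquad\hat G=Q\operatorname{diag}(S_1,\dots,S_q).$$
By rotational invariance and the polar decomposition, the $j$th group of columns of $\hat G$ has the law of $G_j$. By (F3) with $x=q^{-1/2}$,
$$\rho(\hat G-Q)=\max_j\rho(S_j-I)\le(\sqrt2+1)/\sqrt q\le\epsilon/2,$$
except with probability at most $2qe^{-q/2}<1/4$.

Apply the column map of Lemma 2, with $\delta=\epsilon/(8q)$, to obtain $\hat G=Y+E$ with $\|Y\|_v\le\tau(\delta)$. Summing over the groups gives $\mathbb E\rho(E)\le q\delta=\epsilon/8$. Hence $\rho(E)\le\epsilon/2$ with probability at least $3/4$. Any realization satisfying both bounds gives the required $Y$. ∎

**Lemma 4.** *There is an absolute constant $0<\epsilon_0\le1/10$ with the following property. If $d\ge3$, $0<\epsilon\le\epsilon_0$ and $\Delta(Y)\le\epsilon$, then some $Y^+$ satisfies*
$$\Delta(Y^+)\le\epsilon/2,\qquad\|Y^+\|_v\le\|Y\|_v+60\sqrt\epsilon\;\tau(\sqrt\epsilon/240).$$

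*Proof:* We construct a random orthogonal matrix whose mean is close to $Y'=(1-8\epsilon)Y$. The singular value decomposition has the form $Y'=U(I-D)W^T$, where $D$ is diagonal with entries $D_k\in[7\epsilon,9\epsilon]$. Put
$$h_k=\frac d{d-2}\Big(2D_k-\frac{\operatorname{tr}D}{d-1}\Big).$$
Since $d\ge3$, we have $0\le h_k\le54\epsilon$. Direct summation gives
$$\sum_{j\ne k}(h_j+h_k)=2dD_k.$$

Let $\Omega$ be the skew-symmetric matrix with $\Omega_{jk}=\sqrt{h_j+h_k}\,G_{jk}$ for $j<k$. Then
$$\mathbb E\Omega^2=-2D,\qquad\|\Omega\|_F\le15\sqrt\epsilon\,\|G\|_F.$$
The exponential is 1-Lipschitz on skew-symmetric matrices in the Frobenius norm. Thus $f(G)=Ue^\Omega W^T$ is an $O(d)$-valued, $15\sqrt\epsilon$-Lipschitz map.

Since $\Omega$ and $-\Omega$ have the same law, $\mathbb Ee^\Omega=\mathbb E\cosh\Omega$. The inequality $|\cos x-1+x^2/2|\le x^4/24$, together with (7) and (F3), gives
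$$\rho(\mathbb Ef(G)-Y')\le\mathbb E\rho(\Omega)^4/24\le C\epsilon^2.\tag{9}$$

Set $\delta=\sqrt\epsilon/240$, and consider the seminorm
$$\mathcal N(Z)=\inf_{Z=F+E}\Big\{\frac{\|F\|_v}{\tau(\delta)}+\frac{\rho(E)}\delta\Big\}.$$
Lemma 2 gives $\mathbb E\mathcal N(G)\le2$. By (F4), followed by (7) conditionally on $G$,
$$\mathbb E\mathcal N(f(G)-\mathbb Ef(G))\le15\pi\sqrt\epsilon<60\sqrt\epsilon.$$
Some orthogonal matrix $Q^+$ can therefore be written as
$$Q^+=\mathbb Ef(G)+F+E,\qquad\|F\|_v\le60\sqrt\epsilon\,\tau(\delta),\qquad\rho(E)\le\epsilon/4.$$

Take $Y^+=Y'+F$. The bound on $\|Y^+\|_v$ holds because $\|Y'\|_v\le\|Y\|_v$. By (9), $\rho(Y^+-Q^+)\le\epsilon/4+C\epsilon^2$, which is at most $\epsilon/2$ when $\epsilon_0$ is small enough. ∎

We now prove Theorem 1. For $d\le2$, it follows from (8). For $d\ge3$, start from the matrix of Lemma 3 with $\epsilon=\epsilon_0/(1+\ln\Lambda)$. Since $\ln(1/\epsilon)\le C+\sqrt{\ln\Lambda}$, this matrix has $\|Y\|_v\le\sqrt{2\ln\Lambda}+C$.

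Apply Lemma 4 successively with $\epsilon_j=2^{-j}\epsilon$, for $j\ge0$. The total increase in $\|\cdot\|_v$ is at most
$$\sum_{j\ge0}60\sqrt{\epsilon_j}\,\tau(\sqrt{\epsilon_j}/240)\le C\sqrt\epsilon\,\big(\sqrt{\ln\Lambda}+\sqrt{\ln(1/\epsilon)}\big)\le C.$$
The resulting matrices are bounded, and their distances to $O(d)$ tend to zero. Any limit point is orthogonal, and its columns form the required basis. ∎

## Appendix B: Proof of Theorem 3

All estimates below hold for sufficiently large $R$, uniformly in $d\ge R$. We use the following concentration inequality [17, Theorem 5.17]. If $f$ is a function of independent Haar matrices in $SO(d)$ and is 1-Lipschitz in their joint Frobenius norm, then
$$\mathbb P(|f-\mathbb Ef|\ge x)\le2e^{-cdx^2}.\tag{10}$$

*A random coupling matrix.* Let $M=\lfloor R/\ln^2R\rfloor$. Let $S=[O_{ij}]_{i,j\le M}$ consist of independent Haar matrices in $SO(d)$. For unit vectors $x,y$, the function $x^TSy$ has mean zero and is 1-Lipschitz. Applying (10) on two $1/4$-nets, each of size at most $9^{Md}$, gives
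$$\rho(S)\le C\sqrt M\tag{11}$$
with probability tending to one.

Let $\psi(x)=\min\{1,(|x|-t)_+\}$, applied entrywise to matrices. For block-diagonal matrices $U,W$ with $d\times d$ blocks, define
$$\Psi(U,W)=\big\|\psi(\sqrt d\,U^TSW)\big\|_F.$$
If $U$ and $W$ are fixed and orthogonal, each entry of $\sqrt d\,U^TSW$ has density $c_d(1-x^2/d)^{(d-3)/2}$, where $c_d\to(2\pi)^{-1/2}$. Since $d\ge R$, this density is at least $e^{-x^2/2}/4$ on $[t+1,t+2]$. Hence $\mathbb E\Psi^2=p(Md)^2$, where
$$p\ge\tfrac14e^{-(t+2)^2/2}\ge e^{\sqrt{\ln R}}/R.\tag{12}$$

Put $H=\sqrt p\,Md$. The function $\Psi$ is $\sqrt d$-Lipschitz in $S$, so (10) bounds its variance by a constant. As $H\to\infty$, we have $\mathbb E\Psi\ge0.9H$, and therefore
$$\mathbb P(\Psi\le H/2)\le2e^{-cpM^2d^2}.$$

The group $O(d)$ has a $1/R$-net in spectral norm with at most $(3R)^{d^2}$ elements. This gives at most $(3R)^{2Md^2}$ pairs $(U,W)$. By (12), $pM/\ln R\to\infty$, so a union bound applies. Passing from a pair in the net to an arbitrary orthogonal pair changes $\Psi$ by at most $2Md/R\le H/4$. We may thus fix an $S$ that satisfies (11) and
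$$\Psi(U,W)\ge H/4\quad\text{for all orthogonal block-diagonal }U,W.\tag{13}$$

*The dictionary.* By (11), $\beta\rho(S)\le C/\sqrt{\ln R}\le1$. The matrices
$$\begin{bmatrix}I\\0\end{bmatrix},\qquad\begin{bmatrix}\beta S\\(I-\beta^2S^TS)^{1/2}\end{bmatrix}$$
each have orthonormal columns. They supply two groups of $M$ blocks in $\mathbb R^{2Md}$, with cross-Gram blocks $\beta O_{ij}$.

By (F5), there are $L-2M$ unit vectors $u_l\in\mathbb R^{R-2M}$ with pairwise inner products at most $\beta$ in magnitude. Indeed, independent uniform vectors fail with probability at most $R^4e^{-R\beta^2/4}<1$. Place the blocks $u_l\otimes I_d$ in a space orthogonal to the first two groups. The resulting $\tilde A$ has $Rd$ rows, $L$ blocks and $d\mu_B=\beta$.

*Proof of (i).* Suppose that a representation has $\mu=\mu(A)\le t\beta/\sqrt d$. Write $V_l=Q_l+Z_l$, where $Q_l$ is the orthogonal polar factor of $V_l$. The singular values $\sigma_k$ of $V_l$ satisfy
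$$\sum_k(\sigma_k^2-1)^2=\|V_l^TV_l-I\|_F^2\le(d\mu)^2.$$
For $\sigma\ge0$, both $(\sigma-1)^2$ and $(\sigma-1)^4$ are at most $(\sigma^2-1)^2$. Thus $Z_l$ has Frobenius norm at most $d\mu$ and Schatten 4-norm at most $\sqrt{d\mu}$. Expanding the product and applying Hölder's inequality gives, for every orthogonal $O$,
$$\|V_l^TOV_{l'}-Q_l^TOQ_{l'}\|_F\le3d\mu.$$

Let $V,V'$ be the block-diagonal matrices formed from the $V_l$ of the two groups. By (13),
$$\Psi(V,V')\ge H/4-3Md^{3/2}\mu\ge Md\,\big(\sqrt p/4-3t\beta\big)>0.$$
The last inequality follows from (12) and $t\beta=O((\ln R)/\sqrt R)$. Some entry of the cross-Gram matrix $\beta V^TSV'$ therefore exceeds $t\beta/\sqrt d$ in magnitude, a contradiction. Since $t\beta/\sqrt d=t\sqrt d\,\mu_B$, this proves (i).

*Proof of (ii).* Fix an orthonormal representation. Call an inner product *large* if its magnitude exceeds $t\beta/\sqrt d$. Since $\psi\le1$, (13) gives at least $pM^2d^2/16$ large inner products between the two groups. Some column $a$ of the first group takes part in at least $pMd/16$ of them.

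Put $K=\lfloor1/(2\beta)\rfloor\le M$ and $s=\lfloor\sqrt d/(t\beta)\rfloor+1$. By averaging, some $K$ blocks of the second group contain at least $Kpd/16$ columns whose inner product with $a$ is large. For $d\ge R^2$, (12) gives
$$\frac{Kpd}{16}\ge\frac{pR\sqrt d}{64\beta}\ge s.$$

Choose $s$ such columns $b_1,\dots,b_s$, and set $y=\sum_k\operatorname{sign}(a^Tb_k)\,b_k$. The columns of the second group are orthonormal, so $|b_k^Ty|=1$ for every $k$. On the other hand, $a^Ty>st\beta/\sqrt d>1$. OMP therefore selects a column outside the support at its first step. The signal occupies at most $K$ blocks and $(2K-1)\beta<1$, so BOMP recovers it by (1). ∎
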